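# Lemke's algorithm with a partial step vector

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be an $n\times n$ matrix whose principal minors of order at most $s=n-k$ are positive. Let $d$ be a positive vector with $(M_{\alpha\alpha})^{-1}d_\alpha>0$ whenever $|\alpha|\le s$, and suppose that $s>n/2$. We prove that Lemke's path with covering vector $d$, continued through negative values of the artificial variable, contains every solution of the Linear Complementarity Problem $(q,M)$. Termination on a ray therefore proves that there is no solution, although solvability is NP-hard to decide for this class. The path can miss solutions when $s\le n/2$. We also prove that, for $s>n/2$, the algorithm makes fewer than $s+2^{k+1}k!$ pivots, so that it takes $O(n^3)$ operations for every fixed $k$. A term exponential in $k$ is unavoidable in the pivot bound.

**Mathematics Subject Classification** 90C33

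## 1 Introduction

The Linear Complementarity Problem (LCP)

$$0\le z\perp q+Mz\ge0 \tag{1}$$

is NP-complete [4], and Lemke's Scheme 1 (LS1) [10] can take exponentially many pivots even when $M$ is a **P**-matrix [13]. Pang and Chandrasekaran [14] showed that $n+1$ pivots suffice if $M$ is nondegenerate and the covering vector $d$ satisfies $(M_{\alpha\alpha})^{-1}d_\alpha\ge0$ for every index set $\alpha$. Such $n$-step vectors were studied further in [12] and [3].

Adler, Cottle, and Pang [1] impose this inequality only for $|\alpha|\le s$; this is their condition (b1′). They pair it with a restrictive second condition, (b2), which stops the algorithm before a larger index set is met. In their last section they drop (b2). There they assume that each principal submatrix of order $n-k$ is a **P**-matrix with a step vector, and they resolve the LCP by solving on the order of $n^k$ smaller problems. This is carried out for $k=1,2$ and indicated for every fixed $k$.

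We ask what a *single* run of LS1 does on the whole problem when (b2) is absent. The first $s+1$ pivots are monotone. After that, the algorithm uses bases about which nothing has been assumed, and their determinants may vanish or change sign. One might expect it to visit $n^k$ of them, or to end on a ray while solutions lie elsewhere.

Neither happens if $s=n-k>n/2$, the principal minors of order at most $s$ are positive, and one given vector $d$ satisfies (b1′) strictly. Under these assumptions we prove the following.

- The path of LS1, continued past $z_0=0$, contains all solutions (Theorem 4).
- LS1 makes at most $s+f(k)$ pivots, where $f(k)<2^{k+1}k!$ does not depend on $n$ (Theorem 6). The solution set has at most $f(k)$ connected components (Corollary 7).
- Both counts can be exponential in $k$, and deciding solvability is NP-hard when $k$ is not fixed (Theorem 11).

Thus the factor $n^k$ is replaced by an additive function of $k$. Our assumptions are stronger than those of [1, Sect. 5] in two respects: the same vector serves all submatrices, and the inequalities are strict. Section 6 shows what is lost without each assumption.

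Two other lines of work are close to this one. Kojima and Saigal [9] showed that an LCP has at most three solutions when all principal minors are negative. After inversion, this covers the case $k=1$, $\det M<0$. Mohan, Parthasarathy, and Sridhar [11] study $k=1,2$ when all minors of order above $n-k$ are negative. Those papers need no step vector, whereas we allow any $k<n/2$ and prescribe no signs for the large minors. Secondly, in the classical cases where LS1 resolves the LCP, a secondary ray either cannot occur or proves the linear inequalities in (1) inconsistent; see [2,6]. Here a ray can prove that a *feasible* problem has no solution.

### Terminology and notation

We follow [1,6]. Thus $\mathbf N=\{1,\dots,n\}$, and $\mathcal N_{\le s}$ is the family of nonempty subsets of $\mathbf N$ with at most $s$ elements. The complement of $Z\subseteq\mathbf N$ is $\bar Z$, the support of $x$ is $\sigma(x)$, and the solution set of (1) is $\mathrm{SOL}(q,M)$. We write $e$ and $J$ for a vector and a matrix of ones, and $a^+=\max(a,0)$.

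For a point $p=(z,z_0)\in\mathbb R^{n+1}$, put $w(p)=q+dz_0+Mz$. The *complementary set* is

$$\Gamma=\{p=(z,z_0):\ 0\le z\perp w(p)\ge0\},$$

with no sign restriction on $z_0$. Its section at $z_0=0$ is $\mathrm{SOL}(q,M)$. Its points with $z=0$ form the *primary ray*.

The *continued scheme* is LS1 with $z_0$ treated as a free variable. It starts on the primary ray, uses the complementary pivot rule, and never lets $z_0$ leave the basis. Ties are broken lexicographically. We use the following standard facts [6].

The scheme visits the same bases as it would for $q+(\epsilon,\dots,\epsilon^n)$ with small $\epsilon>0$. For this nondegenerate problem it traces a simple path, whose first edge is the primary ray and whose last edge is a different ray. In the relative interior of each edge $z+w>0$, and the supports of $z$ on consecutive edges differ in one index. For the original $q$, the same bases trace a connected subset of $\Gamma$, in which some bounded edges may shrink to points. We call this subset the *continued path*.

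For $q\not\ge0$, LS1 follows the continued path until $z_0$ first reaches zero. As usual, $z_0$ is chosen to leave the basis whenever it is eligible.

## 2 Partial step vectors

Fix $s\in\mathbf N$ and let $k=n-s$. We call $d\in\mathbb R^n_{++}$ a *partial step vector of order $s$* for $M$ if

(P) $\det M_{\alpha\alpha}>0$ for all $\alpha\in\mathcal N_{\le s}$, and

(S) $(M_{\alpha\alpha})^{-1}d_\alpha>0$ for all $\alpha\in\mathcal N_{\le s}$.

Both conditions are in force throughout this section. They are inherited by principal submatrices.

For a direction $y=(x,x_0)\in\mathbb R^{n+1}$, write $v=v(y)=dx_0+Mx$, and define the closed cone

$$\mathcal Y=\{y:\ x_iv_i\le0\text{ for all }i\in\mathbf N\}.$$

This is the sign reversal condition familiar from the theory of **P**-matrices [6], with the column $d$ adjoined. Complementarity gives

$$p'-p\in\mathcal Y\quad\text{for all }p,p'\in\Gamma. \tag{2}$$

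The first lemma restates the monotonicity underlying [14] in terms of $\mathcal Y$.

**Lemma 1** *Let $0\ne y\in\mathcal Y$ and $\sigma(x)\subseteq\beta\in\mathcal N_{\le s}$. Then*

$$x_0(x_i-v_i)<0\quad\text{for all }i\in\beta. \tag{3}$$

*In particular, if $|\sigma(x)|<s$, this inequality holds for all $i\in\mathbf N$.*

*Proof* Put $u_i=x_i-v_i$ for $i\in\beta$. Since $x_iv_i\le0$, there is $\lambda_i\in[0,1]$ with $x_i=\lambda_iu_i$ and $-v_i=(1-\lambda_i)u_i$. Hence $Bu=-x_0d_\beta$, where column $i$ of $B$ is $\lambda_iM_{\beta i}+(1-\lambda_i)I_{\beta i}$.

By multilinearity, $\det B$ is a convex combination of the numbers $\det M_{\gamma\gamma}$ with $\gamma\subseteq\beta$, the empty determinant being 1. If column $i$ of $B$ is replaced by $d_\beta$, the determinant becomes a convex combination of the numbers

$$\det M_{\gamma\gamma}\cdot\big((M_{\gamma\gamma})^{-1}d_\gamma\big)_i,\qquad i\in\gamma\subseteq\beta.$$

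All these numbers are positive. By Cramer's rule, $u$ is $-x_0$ times a positive vector. Finally, $x_0=0$ would give $u=0$ and hence $y=0$. □

The next lemma extends our control to directions with large support, where (P) and (S) do not apply directly.

**Lemma 2** *Let $y\in\mathcal Y$, and suppose that $x$ has components of both signs. Then $x$ has at least $s$ positive components or at least $s$ negative components.*

*Proof* Take a counterexample whose support $\beta=\sigma(x)$ is as small as possible, and let $\varepsilon_i=\operatorname{sign}x_i$ for $i\in\beta$. In the space of dimension $|\beta|+1$ given by $x'_{\bar\beta}=0$, consider the polyhedral cone

$$C=\{y':\ \varepsilon_ix_i'\ge0\ge\varepsilon_iv_i'\text{ for all }i\in\beta\},\qquad v'=v(y').$$

Then $y\in C\subseteq\mathcal Y$. The cone is pointed, because $x'=0$ and $v'_\beta=0$ imply $x'_0=0$.

We claim that every nonzero $y'\in C$ has $\sigma(x')=\beta$. The vector $x'$ has fewer than $s$ components of each sign. If its support were smaller than $\beta$, minimality would prevent it from having both signs, and so $|\sigma(x')|<s$. By Lemma 1, the numbers $x_i'-v_i'$ would then be all positive or all negative. But $\varepsilon_i(x_i'-v_i')\ge0$ on $\beta$, and $\varepsilon$ takes both values. This proves the claim.

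On an extreme ray of $C$, there are $|\beta|$ linearly independent tight constraints. By the claim, they must be the constraints $v'_\beta=0$. Therefore $v'_\beta=0$ throughout $C$, and the matrix $[M_{\beta\beta}\ \ d_\beta]$ has full row rank. The latter fact lets us perturb $y$ slightly so that $\varepsilon_iv_i<0$ for all $i\in\beta$, without changing the signs of $x$. The perturbed vector lies in $C$ and has $v_\beta\ne0$, a contradiction. □

Call a nonzero $y\in\mathcal Y$ *forward* if either

(F1) $x$ has at least $s$ positive components, or

(F2) $|\sigma(x)|<s$ and $x_0<0$.

Call $y$ *backward* if $-y$ is forward. We refer to these as the two *types*. In case (F2), Lemma 1 gives $x-v>0$, and hence $x\ge0$. Consequently,

$$\text{if $y$ is forward and $x\not\ge0$, then at most $k$ components of $x$ are nonpositive.} \tag{4}$$

**Lemma 3** *Suppose that $s>n/2$. Then every nonzero element of $\mathcal Y$ has exactly one type, and the following statements hold:*

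*(i) the type is locally constant on $\mathcal Y\setminus\{0\}$, hence constant on its connected subsets;*

*(ii) if $y\ne0$ and $a+\theta y\in\mathcal Y$ for all large $\theta$, then $y\in\mathcal Y$, and $a+\theta y$ has the type of $y$ for all large $\theta$.*

*Proof* If $|\sigma(x)|<s$, then $x_0\ne0$ by Lemma 1, and the sign of $x_0$ determines the type. If $|\sigma(x)|\ge s$, then $x$ has at least $s$ components of one sign, either trivially or by Lemma 2. Since $n<2s$, this cannot hold for both signs.

For (i), it suffices by symmetry to show that the forward directions form a relatively open set. Condition (F1) is open. Under (F2), the inequalities $x-v>0$ and $x_0<0$ persist near $y$. A nearby element of $\mathcal Y$ therefore has $x\ge0$ and $x_0<0$, and so satisfies (F1) or (F2).

Statement (ii) follows because $\mathcal Y$ is a closed cone, positive scaling preserves the type, and $(a+\theta y)/\theta\to y$. □

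## 3 The path contains every solution

**Theorem 4** *Let $d$ be a partial step vector of order $s>n/2$ for $M$. For every $q\in\mathbb R^n$, the continued path is the whole of $\Gamma$. In particular:*

*(i) the continued path passes through every solution of the LCP $(q,M)$;*

*(ii) if LS1 with covering vector $d$ terminates on a secondary ray, then $\mathrm{SOL}(q,M)=\emptyset$.*

*Proof* The primary ray has direction $(0,1)$, which is backward.

Let $y=(x,x_0)$ be the direction of the last ray. Then $y\in\mathcal Y$, $x\ge0$, and $v\ge0$. If $x=0$, then $x_0>0$, so that $w>0$ and $z=0$ along this ray of the nondegenerate problem. It would then be the primary ray. Hence $x\ne0$. If $|\sigma(x)|\ge s$, then (F1) holds. Otherwise (3), applied to an index with $x_i>0$, gives (F2). Thus $y$ is forward.

Suppose that some $p\in\Gamma$ is not on the continued path $\Gamma'$. By (2), the set $\{p'-p:p'\in\Gamma'\}$ is a connected subset of $\mathcal Y\setminus\{0\}$. By Lemma 3(ii), its elements are backward when $p'$ is far out on the primary ray and forward when $p'$ is far out on the last ray. This contradicts Lemma 3(i). So $\Gamma'=\Gamma$, which gives (i).

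If LS1 ends on a secondary ray, it has traced all of $\Gamma'$ with $z_0>0$. This gives (ii). □

In [1], a solution is called elusive if LS1 cannot compute it. In the present class, the only obstacle to computing a solution is the stopping rule. Continuing the same run produces all the others.

## 4 Counting the pivots

Throughout this section, $d$ is a partial step vector of order $s>n/2$. For $Z\subseteq\mathbf N$, let

$$\ell_Z=\{p:\ z_Z=0,\ w(p)_{\bar Z}=0\}.$$

The solutions of the corresponding homogeneous equations form a subspace contained in $\mathcal Y$, of dimension at least one. If its dimension were larger, it would remain connected after removal of the origin, while containing both types. Thus the $n$ equations are independent, and $\ell_Z$ is a line.

Call $Z$ *active* if $\ell_Z$ contains a point with $z_{\bar Z}>0$ and $w_Z>0$. In a nondegenerate problem, each edge of the continued path equals $\ell_Z\cap\Gamma$ for an active set $Z$.

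We bound the number of small active sets by finding a few indices that meet all of them. Working with a small set that must meet an unknown basis is familiar from low-dimensional linear programming [5]. Here a single set serves the entire path.

**Lemma 5** *Let $k\ge1$ and $q\in\mathbb R^n$. There is a set $H\subseteq\mathbf N$ with $|H|\le2k$ that meets every nonempty active set.*

*Proof* Parametrize $\ell_\emptyset$ as $p(\theta)=\bar p+\theta y$ with $y=(x,x_0)$ forward, and let $z(\theta)$ be the $z$-part of $p(\theta)$. Since $v(y)=0$, Lemma 1 rules out $|\sigma(x)|<s$. Hence (F1) holds, and

$$H_1=\{i:x_i\le0\}$$

has at most $k$ elements. For $i\notin H_1$, the function $z_i(\theta)$ is strictly increasing; let $\theta_i$ be its zero. Let $H_2$ consist of $k$ indices outside $H_1$ with the largest values of $\theta_i$, ties being broken arbitrarily. Put $H=H_1\cup H_2$.

Suppose that a nonempty active set $Z$ misses $H$. Choose $p^*=(z^*,z_0^*)\in\ell_Z$ with $z^*_{\bar Z}>0$ and $w(p^*)_Z>0$. Let $j\in Z$ maximize $\theta_j$ over $Z$.

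For $\theta\ge\theta_j$, consider the direction $p(\theta)-p^*$. Its $v$-part is $-w(p^*)$, which vanishes on $\bar Z$ and is negative on $Z$. Its $x$-part on $Z$ is $z_Z(\theta)\ge0$. So it is a nonzero element of $\mathcal Y$. By Lemma 3 it is forward for large $\theta$, and therefore also for $\theta=\theta_j$.

For each $i\in H_2$, we have $\theta_i\ge\theta_j$ and $i\notin Z$, so $z_i(\theta_j)\le0<z_i^*$. Also $z_j(\theta_j)=z_j^*=0$. Thus $z(\theta_j)-z^*$ has at least $k\ge1$ negative components and a further zero component. This contradicts (4). □

Define $f(0)=1$ and $f(k)=1+2kf(k-1)$. The first values are $1,3,13,79$, and

$$f(k)=2^kk!\sum_{i=0}^k\frac1{2^i\,i!}<2^{k+1}k!.$$

**Theorem 6** *Let $d$ be a partial step vector of order $s=n-k>n/2$ for $M$. For every $q\in\mathbb R^n$, the continued path has at most $s+f(k)$ edges, and LS1 with covering vector $d$ resolves the LCP $(q,M)$ in at most $s+f(k)$ pivots.*

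*Proof* We first show, by induction on $k$ with $s$ fixed, that at most $f(k)$ active sets have cardinality at most $k$. This is clear for $k=0$. Let $k\ge1$ and take $H$ from Lemma 5. If an active set $Z$ contains $j$, then $Z\setminus\{j\}$ is active for the problem obtained by deleting row and column $j$ of $M$ and component $j$ of $q$ and $d$. That problem satisfies our assumptions with $k-1$ in place of $k$. So at most $f(k-1)$ of the sets being counted contain a given $j\in H$. Including the empty set, their number is at most $1+2kf(k-1)$.

Now pass to the nondegenerate perturbation of $q$. Consider an edge on which $z$ has support $\alpha$ with $|\alpha|<s$. By Lemma 1, $z_0$ is not constant on this edge. As $z_0$ decreases, all components of $z_\alpha$ strictly increase and all components of $w_{\bar\alpha}$ strictly decrease. Hence the edge has one end at which the support grows. If $\alpha\ne\emptyset$, it has another end at which the support shrinks.

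The support sizes along the path therefore begin $0,1,\dots,s$. They never drop below $s$ again: they would then have to keep decreasing to zero, and the path would return to the primary ray. So every edge after the first $s$ corresponds to an active set of cardinality at most $k$. Different edges give different sets, and there are at most $s+f(k)$ edges in all.

The continued scheme makes one pivot between consecutive edges. LS1 makes an initial sequence of these pivots and at most one more, in which $z_0$ leaves the basis. By Theorem 4, its outcome resolves the LCP. □

**Corollary 7** *Under the assumptions of Theorem 6, $\mathrm{SOL}(q,M)$ is a union of at most $f(k)$ sets, each a point, a segment, or a half-line. All of them can be computed in $O((n+f(k))\,n^2)$ arithmetic operations.*

*Proof* By Lemma 1 and the preceding proof, $z_0$ strictly decreases as the point moves along the first $s+1$ edges. Together these edges contain at most one solution. There are at most $f(k)-1$ other edges, and each meets the hyperplane $z_0=0$ in a point, in the whole edge, or not at all. Theorem 4 shows that there are no further solutions. A lexicographic pivot takes $O(n^2)$ operations. □

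*Remark 8* For $k=0$, Theorem 6 gives the bound $n+1$ of [14]. For $k=1$ and $k=2$, it gives $n+2$ and $n+11$ pivots in a single run, where the procedures of [1] solve on the order of $n$ and $n^2$ subproblems. The running time is $O(n^3)$ for each fixed $k$, and it remains strongly polynomial for $k=O(\log n/\log\log n)$.

## 5 Discussion with examples

If $M$ is a **Z**-matrix satisfying (P), then every $d>0$ satisfies (S), since the inverses involved are nonnegative. The next criterion adapts the construction of [14] for diagonally dominant matrices. Given the weights $h$, it can be checked by sorting each row.

**Proposition 9** *Let $h\in\mathbb R^n_{++}$, and define*

$$\pi_i=\max_\beta\sum_{j\in\beta}(m_{ij})^+h_j,\qquad \nu_i=\max_\beta\sum_{j\in\beta}(-m_{ij})^+h_j,$$

*where $\beta$ ranges over the subsets of $\mathbf N\setminus\{i\}$ with at most $s-1$ elements. If $m_{ii}h_i>\pi_i+\nu_i$ for all $i$, then $d_i=m_{ii}h_i-\nu_i$ defines a partial step vector of order $s$.*

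*Proof* Let $\alpha\in\mathcal N_{\le s}$. With the weights $h$, the matrix $M_{\alpha\alpha}$ is strictly diagonally dominant with positive diagonal, which gives (P). The map with components

$$\Phi_i(x)=\frac1{m_{ii}}\Big(d_i-\sum_{j\in\alpha\setminus\{i\}}m_{ij}x_j\Big),\qquad i\in\alpha,$$

satisfies $0<\Phi(x)\le h_\alpha$ on the box $0\le x\le h_\alpha$. It has a fixed point in this box, which is positive and equals $(M_{\alpha\alpha})^{-1}d_\alpha$. □

If $s=n-2$ and the off-diagonal entries of each row have a common sign, this criterion is condition (18) of [1].

The class also contains difficult problems. To show this, we use two devices from the study of piecewise linear neural networks: iteration of the tent map [15] and encoding of clauses by positive parts [8]. We also use the result of [7] that, under the Exponential Time Hypothesis (ETH), 3-SAT with $r$ variables and $m$ clauses cannot be decided in time $2^{o(r+m)}$.

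**Theorem 11** *Consider LCPs given together with a partial step vector of order $s=n-k>n/2$.*

*(i) For all $k\ge2$ and $n>2k$, there is such an LCP with exactly $2^{k-1}$ solutions, and one on which LS1 makes at least $s+2^{k-1}-1$ pivots.*

*(ii) For every fixed $\delta>0$, deciding solvability is NP-hard even when $k\le n^\delta$. Under ETH, solvability cannot be decided in time $2^{o(k)}L^{O(1)}$, where $L$ is the input length.*

*Proof* For $M=I-A$, problem (1) is the equation $z=(Az-q)^+$. Name the $n$ variables $\xi_1,\dots,\xi_k,u_1,\dots,u_s$, and let $u_0$ be another name for $\xi_k$. Consider systems of the form

$$\xi_i=\big(g_i(u_s,\xi_1,\dots,\xi_{i-1})\big)^+\quad(1\le i\le k),\qquad u_j=(u_{j-1})^+\quad(1\le j\le s), \tag{5}$$

where the $g_i$ are affine functions with integer coefficients.

Every such system has a partial step vector of order $s$. Indeed, a set $\alpha\in\mathcal N_{\le s}$ omits some $u_a$ with $0\le a\le s$. In the order

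$$u_{a+1},\dots,u_s,\ \xi_1,\dots,\xi_{k-1},\ u_0,\dots,u_{a-1},$$

the matrix $A_{\alpha\alpha}$ is strictly lower triangular, so (P) holds. Let the integer $K\ge1$ bound the absolute row sums of $A$. Let $d$ have component 1 at $u_1,\dots,u_s$ and component $2Ks(3K)^{i-1}$ at $\xi_i$. Solve $x=d_\alpha+A_{\alpha\alpha}x$ in the displayed order, skipping variables outside $\alpha$. The components at $u_{a+1},\dots,u_s$ lie in $[1,s]$. By induction, the component at $\xi_i$ lies in $[Ks(3K)^{i-1},\,s(3K)^i]$. The remaining components are then at least 1. Hence (S) holds.

Setting $u_s=u$ and evaluating $\xi_1,\dots,\xi_{k-1}$ in turn makes $g_k$ a function $\phi(u)$. The solutions of (5) correspond bijectively to the numbers $u\ge0$ with $u=\phi(u)^+$. Any function computed from $u$ by integer affine operations and $k-1$ positive parts can serve as $\phi$.

(i) Let $T(u)=2u-(4u-2)^+$, and let $\phi$ be its $(k-1)$-fold iterate. This function maps each of the $2^{k-1}$ equal subintervals of $[0,1]$ affinely onto $[0,1]$, and it is negative for $u>1$. So there are exactly $2^{k-1}$ solutions.

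By Theorem 4, all of them lie on the continued path. The first $s+1$ edges together contain at most one. No other edge contains two, because the solution set is finite. Thus the path has at least $s+2^{k-1}$ edges. Replacing $q$ by $q-\theta d$ raises $z_0$ by $\theta$ along the whole path and leaves the pivots unchanged. For large $\theta$, every vertex has $z_0>0$, and LS1 performs all these pivots.

(ii) Take a 3-SAT formula with $r$ variables and $m$ clauses. Starting from $a_1=u$, define

$$b_i=(3a_i-1)^+-(3a_i-2)^+,\qquad a_{i+1}=3a_i-2b_i\qquad(1\le i\le r).$$

Always $b\in[0,1]^r$. Every $c\in\{0,1\}^r$ occurs as $b$, namely for $u=\sum_i2c_i3^{-i}$. For a clause $C$, let $\lambda_C$ be the sum of its literals, read as $b_i$ or $1-b_i$. Put

$$\phi(u)=u+\sum_{i=1}^r\big(b_i-(2b_i-1)^+\big)+\sum_C(1-\lambda_C)^+ .$$

The terms of the first sum equal $\min(b_i,1-b_i)$. Hence $\phi(u)\ge u$, with equality exactly when $b$ is a satisfying assignment. So (5) is solvable if and only if the formula is satisfiable.

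Here $k=3r+m+1$, and we may choose any $n>2k$. The data $q,M,d$ can be constructed in time polynomial in $n$. Taking $n=\max\{2k+1,\lceil k^{1/\delta}\rceil\}$ proves the first assertion, and taking $n=2k+1$ proves the second. □

*Remark 12* The problems in (ii) are all feasible. Start with $u_0=\dots=u_s=0$, evaluate the other variables, and then increase the variable representing $(2b_1-1)^+$ until the inequality for $u_0$ holds. That variable appears in no other function $g_i$. An unsatisfiable formula therefore yields a matrix outside $\mathbf Q_0$ for which LS1 nevertheless resolves every LCP.

*Remark 13* For $k\ge2$ and $n>2k$, Theorems 6 and 11 place the worst-case number of pivots, less $s$, between $2^{k-1}-1$ and $2^{k+1}k!$. We do not know whether the upper bound can be lowered to $2^{O(k)}$.

## 6 Relaxing the assumptions

We examine the assumptions one at a time.

• *The bound $s>n/2$.* Let $n=2s$, $\rho=1/(s-\tfrac12)$, $d=e$, and

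$$M=\begin{bmatrix}I&\rho J\\ \rho J&I\end{bmatrix},$$

with blocks of order $s$. Suppose $\alpha\in\mathcal N_{\le s}$ has $a$ indices in the first block and $b$ in the second. If $ab=0$, then $M_{\alpha\alpha}=I$. Otherwise $\rho a<1$ and $\rho b<1$. The determinant is then $1-\rho^2ab>0$, and the components of $(M_{\alpha\alpha})^{-1}e$ are $(1-\rho b)/(1-\rho^2ab)$ and $(1-\rho a)/(1-\rho^2ab)$. Thus (P) and (S) hold.

For $q=-e$, both $(e,0)$ and $(0,e)$ are solutions. Since $q=-d$, every vertex of the continued path is the point $z=0$, $z_0=1$. The path consists of the primary ray and one other ray, so it contains at most one solution. Adding an identity block gives examples for all $n>2s$. The threshold in Theorem 4(i) is therefore sharp.

• *Condition (P).* This cannot be weakened to nonsingularity. Let $n\ge5$, $s=n-2$, $c=1/(n-\tfrac32)$, $d=e$, and

$$M=\begin{bmatrix}I-cJ&3e\\3e^{\mathrm T}&1\end{bmatrix},\qquad q=\begin{pmatrix}-2e\\-1\end{pmatrix}.$$

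Let $\alpha\in\mathcal N_{\le s}$ contain $a\ge1$ of the first $n-1$ indices. If $n\notin\alpha$, the components of $(M_{\alpha\alpha})^{-1}e$ are $1/(1-ca)$. If $n\in\alpha$, they are $2/(9a+ca-1)$ and $(3a+ca-1)/(9a+ca-1)$. The case $\alpha=\{n\}$ is trivial, so (S) holds.

The last unit vector solves the LCP. However, every point of $\Gamma$ with $z_n=0$ has $z_1=\dots=z_{n-1}$, hence $z_0\ge2$ and $w_n\ge1$. So $z_n$ never enters, and LS1 ends on a ray.

• *Strictness in (S).* The pivot bound of Theorem 6 survives if (S) holds only with "$\ge$", as in (b1′). To see this, expand the Cramer numerators for $M+\eta I$, with $\eta>0$. The numerator for $i\in\alpha$ is

$$\sum_{\gamma:\ i\in\gamma\subseteq\alpha}\eta^{|\alpha\setminus\gamma|}\det M_{\gamma\gamma}\,\big((M_{\gamma\gamma})^{-1}d_\gamma\big)_i\ \ge\ \eta^{|\alpha|-1}d_i>0 .$$

The principal minors of order at most $s$ also stay positive, so $(M+\eta I,d)$ satisfies (P) and (S). Fix the nondegenerate perturbation of $q$. For small $\eta$, the finitely many pivots of the continued scheme for $M$ are also the initial pivots for $M+\eta I$. Their number is therefore bounded as before.

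Theorem 4(i) does not survive. Take $s=2$, $d=e$, and

$$M=\begin{bmatrix}1&2/3&2/3\\1&1&0\\1&0&1\end{bmatrix},\qquad q=-\begin{pmatrix}7/3\\2\\2\end{pmatrix}.$$

Condition (P) and the weak form of (S) hold, and $(7/3,0,0)$, $(0,2,2)$, and $(1,1,1)$ are solutions. When $z_1$ enters, $w_2$ and $w_3$ remain equal to $1/3$. The continued path thus contains only the first solution.

• *A common vector.* If each submatrix may have its own step vector, as in [1, Theorem 13], the number of isolated solutions is not bounded in terms of $k$. Let $n\ge5$ be odd, let $\pi/n<\theta<\pi/(n-1)$, and put $c=2\cos\theta$. With indices taken modulo $n$, define

$$(Mz)_i=z_{i-1}+cz_i+z_{i+1}.$$

A principal submatrix of order $n-2$ is, after reordering, a direct sum of tridiagonal blocks. Its comparison matrix has least eigenvalue at least $c-2\cos(\pi/(n-1))>0$. It is therefore an **H**-matrix with positive diagonal, and so a **P**-matrix with a step vector [14].

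For $q=-(c+2)e$, put

$$z_i=1-(-1)^i\,\frac{\sin(\theta(n/2-i))}{\sin(\theta n/2)},\qquad 0\le i\le n.$$

Then $z_0=z_n=0$. For $0<i<n$ we have $w_i=0$, and $z_i>0$ because $\theta(n/2-1)<\pi-\theta n/2<\pi/2$. Finally, $w_0=-2\sin\theta\cot(\theta n/2)>0$, so $z$ is a solution. The submatrix on its support has the nonzero eigenvalues $c-2\cos(j\pi/n)$, $0<j<n$, so this solution is isolated. Its cyclic shifts give $n$ isolated solutions with $k=2$, whereas Corollary 7 allows at most 13.

## References

1. Adler, I., Cottle, R.W., Pang, J.-S.: Some LCPs solvable in strongly polynomial time with Lemke's algorithm. Math. Program., Ser. A **160**, 477–493 (2016)
2. Adler, I., Verma, S.: A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games. arXiv:1302.0067 (2013)
3. Chu, T.H.: A class of polynomially solvable linear complementarity problems. Math. Program. **107**, 461–470 (2006)
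4. Chung, S.J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. **60**, 393–399 (1989)
5. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488–499 (1995)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
7. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
8. Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: an efficient SMT solver for verifying deep neural networks. In: Computer Aided Verification, pp. 97–117. Springer (2017)
9. Kojima, M., Saigal, R.: On the number of solutions to a class of linear complementarity problems. Math. Program. **17**, 136–139 (1979)
10. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manag. Sci. **11**, 681–689 (1965)
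11. Mohan, S.R., Parthasarathy, T., Sridhar, R.: The linear complementarity problem with exact order matrices. Math. Oper. Res. **19**, 618–644 (1994)
12. Morris Jr., W.D., Lawrence, J.: Geometric properties of hidden Minkowski matrices. SIAM J. Matrix Anal. Appl. **10**, 229–232 (1989)
13. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
14. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
15. Telgarsky, M.: Benefits of depth in neural networks. In: Conference on Learning Theory, pp. 1517–1539 (2016)
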